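\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cZ}{\mathcal{Z}}

\title{Convergence to a Global Minimum from the Xavier Initialization\\ when the Tangent Kernel Vanishes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The initialization of Glorot and Bengio gives both layers of a network with $N$ hidden units a variance of order $1/N$. If the activation is flat at the origin, as are the squared and the Huberized ReLU, this scale lies below both the kernel and the mean-field scales. The tangent kernel tends to zero, and the data can be fitted only if some units grow by a factor that diverges with $N$. We prove that stochastic gradient descent nevertheless converges to zero training loss, with probability tending to one, for almost every dataset of any size. The activation may be any $C^1$ semialgebraic function whose leading term at the origin is not a polynomial and has order $1<p<2+\sqrt5$. The training time is $N^{(p-1)/2}$ up to logarithms. Nothing is assumed about the trajectory, and there is no regularization, injected noise or re-initialization. For powers of the ReLU the theorem also covers every output normalization from $1/\sqrt N$ to beyond $1/N$. The proof rests on a Sard theorem that is uniform in the width: training can linger near only finitely many residual vectors.
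\end{abstract}

\section{Introduction}

Let
\[
g^N(x;\theta)=\sum_{i=1}^N C^i\sigma(W^i\cdot x)
\]
be a network with one hidden layer, where $x\in\R^d$, $d\ge2$, $\theta^i=(C^i,W^i)\in\R^{1+d}$ and $\theta=(\theta^1,\dots,\theta^N)$. The Xavier initialization \cite{GB} draws all weights independently from centered uniform (or normal) laws with
\begin{equation}\label{xavier}
\operatorname{Var}(C^i_0)=\frac{2}{N+1},\qquad \operatorname{Cov}(W^i_0)=\frac{2}{N+d}\,I .
\end{equation}
Sirignano and Spiliopoulos \cite{SS} model this rule by weights of order one and a factor $1/\sqrt N$ in front of the sum. Their limit is a linear equation with a positive definite matrix, and it converges to zero loss. The rule (\ref{xavier}) itself makes the hidden weights small as well. For the activations considered here the corresponding matrix then tends to zero, and the limit equation says only that the output does not move. We ask whether training still finds a global minimum.

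Given a dataset $(x^{(j)},y^{(j)})_{j=1}^M$, put $\hat Y=(y^{(j)})_{j\le M}$ and
\[
F(\theta)=\big(g^N(x^{(j)};\theta)\big)_{j\le M},\qquad r(\theta)=\hat Y-F(\theta),\qquad L(\theta)=\tfrac12|r(\theta)|^2 .
\]
All norms of vectors are Euclidean. Training is by stochastic gradient descent (SGD) with a constant learning rate $\alpha^N$:
\begin{equation}\label{sgd}
\begin{aligned}
C^i_{k+1}&=C^i_k+\alpha^N\big(y_k-g^N(x_k;\theta_k)\big)\,\sigma(W^i_k\cdot x_k),\\
W^i_{k+1}&=W^i_k+\alpha^N\big(y_k-g^N(x_k;\theta_k)\big)\,C^i_k\,\sigma'(W^i_k\cdot x_k)\,x_k .
\end{aligned}
\end{equation}
The samples $(x_k,y_k)$ are drawn uniformly from the dataset, independently of each other and of $\theta_0$.

A function is \emph{semialgebraic} if its graph is described by finitely many polynomial equations and inequalities. Piecewise rational functions and rational powers are examples.

\begin{assumption}\label{A}
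\leavevmode
\begin{itemize}
\item The activation $\sigma$ is $C^1$ and semialgebraic, $\sigma(0)=\sigma'(0)=0$, and $\sigma$ is not identically zero near $0$. By Puiseux's theorem there is then a rational $p>1$ such that the leading term $\sigma_0(z)=\lim_{u\downarrow0}u^{-p}\sigma(uz)$ exists and is not identically zero.
\item Either $\sigma_0$ is not a polynomial, or $M\le\binom{d+p-1}{p}$.
\item $\theta_0^i=\eps_N\xi^i$, where the $\xi^i$ are i.i.d.\ and their law is invariant under $(c,w)\mapsto(-c,w)$. This law may depend on $N$, but it is uniformly sub-Gaussian and has density at least $\varrho$ on the ball $\{|\xi|\le\varrho\}$, for a fixed $\varrho>0$.
\end{itemize}
\end{assumption}

The following activations are allowed for every $M$: the powers $z_+^p$ with rational $p>1$; the Huberized ReLU, equal to $z_+^2/(2b)$ for $z\le b$ and to $z-b/2$ for $z\ge b$, for any $b>0$; and the sigmoid $z_+^3/(1+z_+^3)$, which belongs to the class $C_b^2$ used in \cite{SS}. The initialization (\ref{xavier}) is the case $\eps_N=N^{-1/2}$.

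\subsection{Main Results}

Let $k_\zeta$ be the first step at which $|r(\theta_k)|\le\zeta$. ``Almost every dataset'' refers to Lebesgue measure on $(\R^d\times\R)^M$. The exceptional set depends only on $\sigma$, $d$ and $M$.

\begin{theorem}\label{main}
Let Assumption \ref{A} hold, and suppose that
\begin{equation}\label{range}
N^{-a}\le\eps_N\le N^{-1/(2p+2)}\qquad\text{for some } a<\frac{2p}{p^2-1}.
\end{equation}
There is $\kappa<\infty$, depending only on $\sigma$, such that for almost every dataset and all learning rates $0<\alpha^N\le N^{-\kappa}$,
\[
\lim_{N\to\infty}\PP\Big[\,\theta_k\text{ converges as }k\to\infty\text{, and }L(\theta_k)\to0\text{ geometrically}\,\Big]=1 .
\]
For each $\zeta>0$, the sequence $\eps_N^{p-1}\alpha^Nk_\zeta$ is bounded in probability. If $p>2$ and $\sigma_0$ is not a polynomial, these conclusions hold for all nonzero, pairwise non-parallel inputs and almost every $\hat Y$.
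\end{theorem}
\begin{proof}
See Sections \ref{S:evolution}--\ref{S:convergence}.
\end{proof}

The limit $k\to\infty$ is taken first, so the theorem concerns networks of finite width. The upper end of (\ref{range}) is the kernel scale, and $\eps_N=N^{-1/(p+1)}$ is the mean-field scale. The Xavier scale is smaller than both.

\begin{corollary}\label{cor:xavier}
Let $\sigma$ satisfy Assumption \ref{A} with $p<2+\sqrt5$. Initialize by \eqref{xavier} and let $0<\alpha^N\le N^{-\kappa}$. For almost every dataset, with probability tending to one:
\begin{enumerate}
\item[(i)] SGD converges to a parameter $\theta_\infty$ with zero loss;
\item[(ii)] as long as $\alpha^Nk\le c\,(N/\log N)^{(p-1)/2}$, the output satisfies $|F(\theta_k)|\le CN^{(1-p)/2}$ and the tangent kernel $DF\,DF^\top$ has norm at most $CN^{1-p}$;
\item[(iii)] $\max_i|\theta^i_\infty|\ge cN^{-1/(p+1)}$, whereas $\max_i|\theta_0^i|\le C\sqrt{\log N/N}$.
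\end{enumerate}
Moreover, $\alpha^Nk_\zeta/N^{(p-1)/2}$ is bounded in probability for each $\zeta>0$.
\end{corollary}

In \cite{SS}, global convergence under the normalization $1/\sqrt N$ is contrasted with the lack of such a guarantee under $1/N$. For powers of the ReLU, the guarantee holds under both.

\begin{corollary}\label{cor:gamma}
Let $p>1$ be rational and $\frac12\le\gamma<\frac{2p}{p-1}$. Train the network $N^{-\gamma}\sum_iC^i(W^i\cdot x)_+^p$ by SGD from independent standard normal weights, with a constant learning rate in $(0,N^{-\kappa}]$. For almost every dataset, it converges to zero loss with probability tending to one.
\end{corollary}
\begin{proof}[Proof of Corollaries \ref{cor:xavier} and \ref{cor:gamma}]
See Section \ref{S:corollaries}.
\end{proof}

These results do not come from an absence of bad local minima. If $\sigma$ vanishes on the negative axis and the inputs lie in an open half-space, there is an open set of such minima at every width. We also have no bound on the parameters that is uniform in time. What we use instead is the following description of the places where training can be slow. Its constants do not depend on the width.

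\begin{theorem}\label{plateaus}
Let $\sigma$ satisfy Assumption \ref{A}. For almost every dataset there is a finite set $\cZ\subset\R^M$, whose elements have distinct norms, with the following properties.
\begin{enumerate}
\item[(a)] For all $B,\zeta>0$ there is $\delta>0$ such that, for every $N$ and every $\theta$ with $|r(\theta)|\le B$,
\[
\norm{\theta}\,\norm{\nabla L(\theta)}\le\delta\quad\Longrightarrow\quad\operatorname{dist}(r(\theta),\cZ)<\zeta .
\]
\item[(b)] There is $\delta_0>0$ such that, for every $N$ and every $\theta$ with $|r(\theta)|\le\delta_0$,
\[
\norm{\theta}\,\norm{DF(\theta)^\top v}\ge\delta_0|v|\qquad\text{for all }v\in\R^M .
\]
\end{enumerate}
\end{theorem}
\begin{proof}
See Section \ref{S:plateaus}.
\end{proof}

We call the nonzero elements of $\cZ$ \emph{plateaus}. The proof of Theorem \ref{main} has three steps.
\begin{itemize}
\item By Hardy's inequality, $\norm\theta\norm{\nabla L}$ is integrable in logarithmic time. If the loss stays large, the residual is therefore close on average to a single plateau on some long time interval.
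\item A unit of size $u$ takes a time of order $u^{1-p}$ to move. Units that were initialized unusually small are thus still unused when that interval arrives, and the plateau makes them grow.
\item Closeness on average permits brief excursions of the residual, which can deflect any particular growing unit. We show, simultaneously for all possible residual paths, that many units avoid them. These units would lower the loss by more than its initial value.
\end{itemize}

\begin{remark}
The threshold on the width depends on the dataset and is not explicit. The second step needs $p>1$, so the ReLU itself and activations with $\sigma'(0)\ne0$, such as $\tanh$, are not covered. All proofs apply to full-batch gradient descent, for which the martingale terms vanish.
\end{remark}

\subsection{Literature Review}

Global convergence is well understood when the tangent kernel stays nearly constant \cite{JGH,Du,COB,SS}. This includes the normalizations $N^{-\gamma}$ with $\frac12\le\gamma<1$ \cite{YS}, so the new part of Corollary \ref{cor:gamma} is $\gamma\ge1$. The phase diagram in \cite{Luo} already places the rule (\ref{xavier}) outside the kernel regime for the ReLU.

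At the mean-field scale, Chizat and Bach \cite{CB} proved that the limit of the infinite-width flow is a global minimum, provided that the flow converges. Extensions, including the recent work \cite{PPP}, keep a convergence hypothesis. It can be avoided by adding noise and regularization \cite{MMN}. Unconditional results outside the kernel regime are known for special data, such as linearly independent inputs \cite{CVB} or orthogonal inputs \cite{BPF}, both of which force $M\le d$. Quadratic activations have a benign landscape \cite{SJL}. For general architectures with the Xavier initialization, \cite{Wang} gives guarantees in terms of stationarity.

At smaller scales, units are expected to become active one after another; see \cite{AGF} and, for tensor decomposition, \cite{WWLMG,GRWZ}. The convergence theorems in the last two papers have explicit widths, but they modify the algorithm, in particular by re-initializing components. For the ReLU, a small initialization can lead to a spurious stationary point at any width \cite{BF}. We know of no earlier theorem that gives zero loss for unmodified SGD or gradient descent, at or below the mean-field scale, on generic datasets with arbitrarily many points in a fixed dimension.

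Several of our tools are adapted from other work. The weighted gradient in Theorem \ref{plateaus} is the one in the Sard theorem at infinity of Kurdyka, Orro and Simon \cite{KOS}, which treats a single semialgebraic map. We need uniformity in $N$, and control of the residual vector in addition to the value of the loss. Trapping units above a regular value of their potential is an idea of \cite{CB}. Similarity variables and topological shooting are standard in the study of blow-up \cite{GK,Waz}. The final phase of training is treated by the usual local argument, as in \cite{Du}.

\subsection{Organization of Paper}

Section \ref{S:evolution} contains the energy estimates for SGD. Section \ref{S:plateaus} identifies the plateaus and proves Theorem \ref{plateaus}. Section \ref{S:escape} shows that many small units grow on a plateau. Section \ref{S:convergence} assembles the proof of Theorem \ref{main}, and Section \ref{S:corollaries} derives the corollaries.

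\section{Evolution of the Training Process}\label{S:evolution}

We write $\eps=\eps_N$ and take $N$ large. The constants $c,C>0$ do not depend on $N$. Define
\[
\Psi(w)=\big(\sigma(w\cdot x^{(j)})\big)_{j\le M},\qquad \Phi(c,w)=c\,\Psi(w),\qquad V=D\Phi^\top ,
\]
so that $F(\theta)=\sum_i\Phi(\theta^i)$ and $\nabla_iL=-V(\theta^i)r$. Let $\Psi_0,\Phi_0,V_0$ be the same objects for $\sigma_0$, and put $V_u(\vartheta)=u^{-p}V(u\vartheta)$.

The function $\sigma$ is analytic outside a finite set, and it has one-sided Puiseux expansions at those points and at infinity. This has three consequences.
\begin{enumerate}
\item[(F1)] $\sigma$ and $\sigma'$ grow polynomially, and $|\sigma'(z)-\sigma'(z')|\le C(1+|z|+|z'|)^C|z-z'|^\beta$ for some $\beta\in(0,1]$.
\item[(F2)] $|\Phi(\vartheta)|\le C|\vartheta|^{p+1}$ and $|V(\vartheta)|\le C|\vartheta|^p$ for $|\vartheta|\le1$.
\item[(F3)] As $u\downarrow0$, $V_u\to V_0$ uniformly on compact sets, and in $C^1$ on compact sets that avoid the hyperplanes $\{w\cdot x^{(j)}=0\}$. If $p>2$, the convergence is in $C^1$ on all compact sets.
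\end{enumerate}
The vectors $\Phi(\theta_0^i)$ are independent and centered, so $\E|F(\theta_0)|^2\le CN\eps^{2p+2}\le C$. Hence $r(\theta_0)$ is bounded in probability. Also $\norm{\theta_0}^2\le CN\eps^2$ with probability tending to one.

Let $h=\alpha^N/M$ and $r_k=r(\theta_k)$. If sample $j$ is drawn at step $k$, set $v_k=M(r_k\cdot e_j)e_j$, where $e_j$ is the $j$th coordinate vector. Then (\ref{sgd}) reads
\begin{equation}\label{driven}
\theta^i_{k+1}=\theta^i_k+hV(\theta_k^i)v_k .
\end{equation}
Here $|v_k|\le M|r_k|$, and $v_k$ has conditional mean $r_k$ given the past. We identify step $k$ with time $t=kh$. The path $\theta(t)$ is the linear interpolation, while $r(t)$, $v(t)$, $L(t)$ and $\nabla L(t)$ denote the values at step $\lfloor t/h\rfloor$.

By (F1), on the ball $\norm\theta\le2N$ the quantities $|r|$, $\norm{DF}$ and the $\beta$-H\"older constant of $DF$ are bounded by a power of $N$ whose exponent depends only on $\sigma$. Let $\Delta_k=\theta_{k+1}-\theta_k$. If $\kappa$ is large and $\norm{\theta_k}\le N$, a first-order expansion of $r$ gives
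\begin{equation}\label{taylor}
\norm{\Delta_k}\le hP|r_k|,\qquad
\big|L(\theta_{k+1})-L(\theta_k)-\nabla L(\theta_k)\cdot\Delta_k\big|\le h^{1+\beta}P|r_k|^2,
\end{equation}
where $P$ is another such power of $N$.

\begin{lemma}\label{energy}
Let $\kappa$ be large enough, depending only on $\sigma$, and fix $B,\ell\ge1$. Outside an event of probability $o(1)$, the bound $|r_0|\le B-1$ implies that, for $0\le s\le t\le\ell\eps^{1-p}$,
\begin{gather}
L(t)+\int_s^t\norm{\nabla L}^2\le L(s)+N^{-2},\label{E1}\\
\Big\lVert\theta(t)-\theta(s)+\int_s^t\nabla L\Big\rVert+\Big|\int_s^t(v-r)\Big|\le N^{-2}.\label{E2}
\end{gather}
In particular, on this time interval,
\begin{equation}\label{E3}
|r(t)|\le B,\qquad \int_0^t\norm{\nabla L}^2\le B^2,\qquad \norm{\theta(t)}\le\norm{\theta_0}+1+\int_0^t\norm{\nabla L}\le N/2 .
\end{equation}
\end{lemma}
\begin{proof}
By (\ref{range}), $\eps^{1-p}\le N^{a(p-1)}=o(N^2)$. Stop the process when $\norm{\theta_k}>N$. The sums of
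\[
\Delta_k+h\nabla L(\theta_k),\qquad \nabla L(\theta_k)\cdot\big(\Delta_k+h\nabla L(\theta_k)\big),\qquad h(v_k-r_k)
\]
are martingales. They have at most $N^2/h$ increments, each bounded by $h$ times a fixed power of $N$. By Doob's inequality, for large $\kappa$ they stay below $N^{-3}$ with probability $1-o(1)$. The remainders in (\ref{taylor}) and the errors from incomplete steps add up to at most $h^\beta$ times a fixed power of $N$, which is also below $N^{-3}$. This proves (\ref{E1}) and (\ref{E2}) up to the stopping time. They give $\norm{\theta(t)}\le\norm{\theta_0}+1+B\sqrt t=o(N)$, so the process is not stopped, and (\ref{E3}) follows.
\end{proof}

\section{Identification of the Plateaus}\label{S:plateaus}

We use the following standard facts \cite{BCR}. A set defined by a first-order formula in semialgebraic data is semialgebraic. A semialgebraic family of nonempty sets has a semialgebraic selection. Semialgebraic sets have finite cylindrical decompositions into analytic cells. A real semialgebraic $C^1$ function has finitely many critical values.

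We also use Puiseux's theorem with a parameter \cite{Paw}. If $f$ is semialgebraic on $(0,1)^2$, then for all but finitely many $z_0$, and for $(z,\tau)$ near $(z_0,0)$ with $\tau>0$, either $f\equiv0$ or
\begin{equation}\label{puiseux}
f(z,\tau)=\tau^{l/n}f_1(z,\tau^{1/n}),
\end{equation}
where $l\in\mathbb Z$, $n\in\mathbb N$, and $f_1$ is analytic and nonzero at $(z_0,0)$. At such a point $z_0$ we have $|\partial_zf|\le C|f|$ for small $\tau$. If in addition $f$ has a finite limit as $\tau\downarrow0$, then this limit commutes with $\partial_z$.

\subsection{Reduction to $M$ Units}

Put $K(v,w)=|v\cdot\Psi(w)|+|w|\,|D\Psi(w)^\top v|$. Let $\cC$ be the set of pairs $(g,v)\in\R^M\times\R^M$ such that, for every $\tau>0$, there are $v'\in\R^M$ and $M$ units $(c_i,w_i)$ with
\begin{equation}\label{defC}
\Big|g-\sum_{i=1}^Mc_i\Psi(w_i)\Big|+|v-v'|+\sum_{i=1}^M|c_i|\,K(v',w_i)\le\tau .
\end{equation}
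The set $\cC$ is semialgebraic, and it is invariant under multiplication of $v$ by positive numbers.

\begin{lemma}\label{carath}
Let $\theta_n$ be parameters of networks of arbitrary widths. If $F(\theta_n)\to g$, $v_n\to v$ and $\norm{\theta_n}\norm{DF(\theta_n)^\top v_n}\to0$, then $(g,v)\in\cC$.
\end{lemma}
\begin{proof}
For any $\theta$ and $v'$, the Cauchy--Schwarz inequality gives
\[
\sum_i|C^i|\,K(v',W^i)\le\norm\theta\,\norm{DF(\theta)^\top v'} .
\]
Suppose that the vectors $\Psi(W^i)$ with $C^i\ne0$ are linearly dependent. Moving their coefficients along a dependence leaves $F$ unchanged, and changes the left side linearly until a coefficient vanishes. In one of the two directions the left side does not increase and some $|C^i|$ decreases. We follow that direction until a coefficient vanishes, and repeat. At most $M$ nonzero coefficients remain. Applying this to $(\theta_n,v_n)$ for large $n$ gives (\ref{defC}).
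\end{proof}

\subsection{A Sard Theorem Uniform in the Width}

\begin{lemma}\label{isotropic}
The one-form $v\cdot dg$ vanishes on every analytic semialgebraic manifold contained in $\cC$. Consequently $\dim\cC\le M$.
\end{lemma}
\begin{proof}
Let $(g(z),v(z))$, $z\in(0,1)$, be an analytic semialgebraic curve in $\cC$. Select semialgebraic functions $c_i,w_i,v'$ of $(z,\tau)$ that satisfy (\ref{defC}), and put $\tilde g=\sum_ic_i\Psi(w_i)$. Apply (\ref{puiseux}) to all components of $c_i$, $w_i$ and $\tilde g$. For all but finitely many $z$ we obtain, as $\tau\downarrow0$,
\[
|\partial_zc_i|\le C|c_i|,\qquad|\partial_zw_i|\le C|w_i|,\qquad\partial_z\tilde g\to\partial_zg ,
\]
with $C$ depending on $z$. By the chain rule,
\[
|v'\cdot\partial_z\tilde g|\le C\sum_i|c_i|\,K(v',w_i)\le C\tau .
\]
Since $v'\to v$, we get $v\cdot\partial_zg=0$ for these $z$, and by continuity for all $z$. Every tangent vector of a manifold as in the statement is the velocity of such a curve, which proves the first claim. By exterior differentiation, the symplectic form $\sum_jdv_j\wedge dg_j$ of $\R^{2M}$ vanishes on each cell of $\cC$. A subspace on which this form vanishes has dimension at most $M$.
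\end{proof}

\subsection{Regular Datasets}

Define $\cZ=\{v:(\hat Y-v,v)\in\cC\}$. We call a dataset \emph{regular} if the following hold.
\begin{enumerate}
\item[(R1)] The functions $w\mapsto\sigma_0(w\cdot x^{(j)})$ are linearly independent.
\item[(R2)] $\cZ$ is finite and its elements have distinct norms.
\item[(R3)] There is no $v\ne0$ with $(\hat Y,v)\in\cC$.
\item[(R4)] Either $p>2$, or for each $r^*\in\cZ\setminus\{0\}$ no maximizer of $r^*\cdot\Phi_0$ on the unit sphere of $\R^{1+d}$ lies on a hyperplane $\{w\cdot x^{(j)}=0\}$.
\end{enumerate}

\begin{lemma}\label{generic}
Almost every dataset is regular. If $p>2$, $\sigma_0$ is not a polynomial and the inputs are nonzero and pairwise non-parallel, then the dataset is regular for almost every $\hat Y$.
\end{lemma}
\begin{proof}
\emph{Condition (R1).} If the positively homogeneous function $\sigma_0$ is not a polynomial, then it is smooth except at $0$, where it is not. For nonzero, pairwise non-parallel inputs, each hyperplane $\{w\cdot x^{(j)}=0\}$ has a point that lies on no other. Only the $j$th function fails to be smooth there, so the functions are independent. If $\sigma_0$ is a multiple of $z^p$, then (R1) holds for almost all inputs, because the tensors $x^{\otimes p}$ span a space of dimension $\binom{d+p-1}p\ge M$.

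\emph{Conditions (R2) and (R3).} Fix any inputs. Take a cylindrical decomposition of $\cC$ in the coordinates $(Y,v)=(g+v,v)$. Almost every $Y$ lies in an open cell of $\R^M$. Since $\dim\cC\le M$, the part of $\cC$ above this cell consists of the disjoint graphs of finitely many analytic maps $v_l(Y)$. On each graph, Lemma \ref{isotropic} gives $v_l\cdot(dY-dv_l)=0$, that is,
\[
\nabla_Y\tfrac12|v_l|^2=v_l .
\]
For $l\ne l'$, the function $|v_l|^2-|v_{l'}|^2$ therefore has a nonvanishing gradient, and its zero set is null. So (R2) holds for almost every $\hat Y$. By the scaling invariance, $\cC\cap\{|v|=1\}$ has dimension at most $M-1$, and so does its projection on the first factor. So (R3) holds for almost every $\hat Y$. This proves the second assertion of the lemma.

\emph{Condition (R4).} Fix a dataset satisfying (R1)--(R3), and replace its inputs by $\Gamma x^{(j)}$ with $\Gamma$ invertible. This replaces $\Psi(w)$ by $\Psi(\Gamma^\top w)$. After the substitution $\bar w=\Gamma^\top w$, the function $K$ changes by a factor that is bounded above and below. Hence $\cC$ and $\cZ$ are unchanged, and (R1)--(R3) persist.

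Let $r^*\in\cZ\setminus\{0\}$, and let $R=r^*\cdot\Psi_0$ be formed with the original inputs. The maximum of $cR(\Gamma^\top w)$ on the sphere is positive by (R1). At a maximizer, $R(\bar w)\ne0$, so $\nabla R(\bar w)\ne0$ by Euler's identity. The Lagrange condition says that $\Lambda\nabla R(\bar w)$ is parallel to $\bar w$, where $\Lambda=\Gamma^\top\Gamma$. For a fixed direction of $\bar w$, this confines the symmetric matrix $\Lambda$ to a subspace of codimension $d-1$. The directions with $\bar w\cdot x^{(j)}=0$ form a set of dimension $d-2$. So the matrices $\Lambda$ for which (R4) fails lie in a semialgebraic set of positive codimension. Since $\Gamma\mapsto\Gamma^\top\Gamma$ is a submersion, the transformed dataset is regular for almost every $\Gamma$.

The set $\mathcal E$ of irregular datasets is semialgebraic, hence measurable. By Fubini's theorem,
\[
0=\iiint\mathbf 1_{\mathcal E}\big((\Gamma x^{(j)})_j,\hat Y\big)\,d\Gamma\,dx\,d\hat Y=\operatorname{Leb}(\mathcal E)\int|\det\Gamma|^{-M}d\Gamma ,
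\]
so $\mathcal E$ is null.
\end{proof}

\begin{proof}[Proof of Theorem \ref{plateaus}]
Let the dataset be regular. If (a) fails, there is a sequence with $\norm{\theta_n}\norm{\nabla L(\theta_n)}\to0$ and $r(\theta_n)\to v\notin\cZ$. Lemma \ref{carath} with $v_n=r(\theta_n)$ gives $(\hat Y-v,v)\in\cC$, a contradiction. If (b) fails, there are $\theta_n$ and unit vectors $v_n\to v$ with $F(\theta_n)\to\hat Y$ and $\norm{\theta_n}\norm{DF(\theta_n)^\top v_n}\to0$. Then Lemma \ref{carath} contradicts (R3).
\end{proof}

From now on the dataset is fixed and regular.

\section{Escape from a Plateau}\label{S:escape}

In this section the sequence $v_k$ in (\ref{driven}) is arbitrary. In particular, it may depend on the initialization in any way.

\begin{proposition}\label{escape}
Let $r^*\in\cZ\setminus\{0\}$ and $B\ge|r^*|$. Assume \eqref{range}, and that $N\eps^{p+1}\le K_0$ for a constant $K_0$. There are $\nu\in(0,\frac14)$, $\zeta>0$ and $\ell_0\ge1$ with the following property. Fix $\ell\ge\ell_0$, and put
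\[
T=\ell\eps^{1-p},\qquad\bar u=N^{-(1-3\nu)/(p+1)} .
\]
With probability $1-o(1)$ over $\theta_0$, the next statement holds for all $h\le N^{-2}$ and all sequences with $|v_k|\le MB$. If there is a measurable $r:[0,2T]\to\R^M$ such that
\begin{equation}\label{hyp}
|r|\le B,\qquad\int_0^{2T}|r-r^*|\le\zeta T,\qquad\sup_{t\le2T}\Big|\int_0^t(v-r)\Big|\le N^{-2},
\end{equation}
then at least $cN^{1-2\nu}$ of the units in \eqref{driven} have times $0\le s_i<t_i\le2T$ with
\begin{equation}\label{concl}
|\theta^i(t_i)-\theta^i(s_i)|\ge c\,\bar u,\qquad t_i-s_i\le C\bar u^{1-p}.
\end{equation}
The constants $c,C$ may depend on $\ell$.
\end{proposition}

\subsection{Similarity Variables}

Set
\[
m=\frac1{p-1},\qquad u=T^{-m}=\eps\ell^{-m},\qquad S=\big\lfloor(p-1)\log(\bar u/u)\big\rfloor,\qquad\tau=e^{-S},\qquad\delta_N=\tau^{1+2\nu}.
\]
Since $N\eps^{p+1}\le K_0$, we have $\bar u/u\to\infty$ and $\tau\to0$. The condition on $a$ in (\ref{range}) is equivalent to $(p-1)\big(a-\frac1{p+1}\big)<1$. Since $\tau\ge(u/\bar u)^{p-1}$, we can choose $\nu$, depending only on $a$ and $p$, so that for large $N$
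\begin{equation}\label{nu}
N\tau^{1+4\nu}\ge N^\nu .
\end{equation}
In particular $\tau\ge\delta_N\ge1/N$.

We measure time in units of $T$ and parameters in units of $u$. A rescaled unit $\vartheta(t)=\theta^i(Tt)/u$ satisfies
\begin{equation}\label{rescaled}
\dot\vartheta(t)=V_u(\vartheta(\underline t))\,v(t),\qquad0\le t\le2,
\end{equation}
where $\underline t$ is the last grid time up to $t$, and $t-\underline t\le h/T\le\delta_N$. Call a measurable path $r:[0,2]\to\R^M$ \emph{admissible} if $|r|\le B$ and $\int_0^2|r-r^*|\le\zeta$. Call $t^*\in[1,2]$ \emph{good} for $r$ if
\[
\int_{t}^{t^*}|r-r^*|\le2\zeta\,(t^*-t)\qquad\text{for all }t\in[0,t^*].
\]
By the one-sided Hardy--Littlewood maximal inequality, the good times have measure at least $\frac12$.

We look for units that grow as if they were going to blow up at a good time $t^*$. Put $t=t^*(1-e^{-s})$ and $X=(t^*-t)^m\vartheta$, for $0\le s\le S$. Since $m+1=mp$, the equation $\dot\vartheta=V_u(\vartheta)r$ becomes
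\begin{equation}\label{similarity}
\frac{dX}{ds}=V_{u_s}(X)\,r-mX,\qquad u_s=u(t^*-t)^{-m}\le\bar u .
\end{equation}
This is a perturbation of the vector field $G(X)=\nabla H(X)-mX$, where $H=r^*\cdot\Phi_0$.

The function $H$ is positively homogeneous of degree $p+1$ and odd in $c$. By (R1), its maximum $b$ on the unit sphere is positive. Define $\lambda>0$ by $(p+1)b\lambda^{p-1}=m$, and let
\[
\mathcal M=\{\lambda\omega:|\omega|=1,\ H(\omega)=b\}.
\]
By (R4) and (F3), $H$ is $C^2$ near $\mathcal M$. We have $H(X)\le b|X|^{p+1}$, with equality on $\mathcal M$. Comparing first and second derivatives gives, on $\mathcal M$,
\[
G=0,\qquad DG\preceq\big(p(p+1)b\lambda^{p-1}-m\big)I=I .
\]
Choose $\eta>0$ such that, on the closed $3\eta$-neighborhood $\mathcal U$ of $\mathcal M$, the convergence in (F3) is in $C^1$ and
\begin{equation}\label{U}
\lambda/2\le|X|\le2\lambda,\qquad DG\preceq(1+\nu/2)I .
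\end{equation}
Let $e(s)$ be the $C^1(\mathcal U)$ norm of $V_{u_s}r-\nabla H$. Since $\bar u\to0$, we have $e(s)\le C|r(t)-r^*|+o(1)$, uniformly in $s\le S$. As $ds=dt/(t^*-t)$, a good time satisfies
\begin{equation}\label{small}
\int_{s'}^{s}e\le\big(C\zeta+o(1)\big)(1+s-s')\qquad\text{for }0\le s'\le s\le S .
\end{equation}
We take $\zeta$ small enough that $C\zeta<\nu/4$.

\begin{lemma}\label{trapped}
There is a nonempty open subset $\Omega$ of the unit sphere such that, if $\zeta$ is small and $N$ is large, the following holds. For every admissible $r$, every good $t^*$ and every $\omega\in\Omega$, equation \eqref{similarity} has a solution that starts on the ray through $\omega$ and stays within $\eta$ of $\mathcal M$ for $0\le s\le S$.
\end{lemma}
\begin{proof}
Write $\omega=X/|X|$. Along the flow of $G$,
\[
\frac{d|X|}{ds}=|X|\big((p+1)|X|^{p-1}H(\omega)-m\big),\qquad\frac{dH(\omega)}{ds}=|X|^{p-1}|\nabla_{\mathbb S}H(\omega)|^2,
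\]
where $\nabla_{\mathbb S}$ is the gradient on the sphere. Consider the block
\[
\mathcal B=\{X:\ \lambda-\eta_1\le|X|\le\lambda+\eta_1,\ H(\omega)\ge b-\eta_2\}.
\]
Take $\eta_1$ small, and then $\eta_2$ so small that $(p+1)(\lambda+\eta_1)^{p-1}(b-\eta_2)>m$ and $b-\eta_2$ is a regular value of $H$ on the sphere. The block shrinks to $\mathcal M$ as $\eta_1,\eta_2\to0$. So we may assume that orbits of $G$ starting in $\mathcal B$ stay within $\eta/2$ of $\mathcal M$ for one unit of time. The time-one map of $G$ sends
\begin{itemize}
\item all of $\mathcal B$ into $\{H(\omega)>b-\eta_2\}$,
\item the inner face of $\mathcal B$ into $\{|X|<\lambda-\eta_1\}$,
\item the outer face of $\mathcal B$ into $\{|X|>\lambda+\eta_1\}$.
\end{itemize}
These are strict inequalities on compact sets. By (\ref{small}) and Gronwall's lemma, for small $\zeta$ and large $N$ they also hold for the flow map of (\ref{similarity}) over each interval $[n,n+1]\subset[0,S]$, and the corresponding orbits stay within $\eta$ of $\mathcal M$.

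Consequently, any path in $\mathcal B$ joining the two faces has a subpath whose image under such a map again lies in $\mathcal B$ and joins the two faces. Let $\Omega=\{\omega:H(\omega)>b-\eta_2\}$. Start from the radial segment of $\mathcal B$ in the direction $\omega\in\Omega$ and repeat this selection $S$ times. Any point of the last subsegment gives the required solution.
\end{proof}

\subsection{Stability of the Growing Solutions}

Let $\mathcal O(r,t^*)$ be the open $\delta_N$-neighborhood of the set of initial values $(t^*)^{-m}X(0)$ of the solutions in Lemma \ref{trapped}. It lies in the ball of radius $2\lambda$. It meets each ray through $\Omega$ in a segment of length at least $2\delta_N$, at a distance from the origin that is bounded below. Hence
\begin{equation}\label{volume}
\operatorname{Leb}\mathcal O(r,t^*)\ge c\,\delta_N .
\end{equation}

\begin{lemma}\label{shadow}
Let $N$ be large, $r$ admissible and $t^*$ good. Suppose that $|v|\le MB$ and that $Q(t)=\int_0^t(v-r)$ satisfies $|Q|\le2\delta_N$. Then each solution of \eqref{rescaled} that starts in $\mathcal O(r,t^*)$ satisfies
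\begin{equation}\label{growth}
\lambda/2\le(t^*-t)^m|\vartheta(t)|\le2\lambda\qquad\text{for }0\le t\le t^*(1-\tau).
\end{equation}
\end{lemma}
\begin{proof}
Put $X=(t^*-t)^m\vartheta$, and let $\bar X$ be a solution from Lemma \ref{trapped} with $|X(0)-\bar X(0)|\le C\delta_N$. We work up to the first $s\le S$ at which $|X-\bar X|=\eta$. Define
\[
\hat\vartheta=\vartheta-V_u(\vartheta)Q,\qquad\hat X=(t^*-t)^m\hat\vartheta .
\]
By (F2), both $\hat X$ and $(t^*-t)^m\vartheta(\underline t)$ differ from $X$ by at most $C\delta_Ne^s\le C\tau^{2\nu}$. So all three points lie in the ball of radius $2\eta$ about $\bar X$, which is contained in $\mathcal U$. On the corresponding ball in the variable $\vartheta$, we have $|V_u|\le C(t^*-t)^{-mp}$ and $|DV_u|\le C(t^*-t)^{-1}$. Now
\[
\frac{d\hat\vartheta}{dt}-V_u(\hat\vartheta)r=\big[V_u(\vartheta)-V_u(\hat\vartheta)\big]r+\big[V_u(\vartheta(\underline t))-V_u(\vartheta)\big]v-DV_u(\vartheta)[\dot\vartheta]\,Q ,
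\]
and each term on the right is at most $C\delta_N(t^*-t)^{-mp-1}$. Therefore $\hat X$ solves (\ref{similarity}) up to an error of size $C\delta_Ne^s$. By (\ref{U}),
\[
\frac{d}{ds}|\hat X-\bar X|\le\big(1+\nu/2+e(s)\big)|\hat X-\bar X|+C\delta_Ne^s .
\]
Together with (\ref{small}), this gives $|\hat X-\bar X|\le C\delta_Ne^{(1+\nu)s}\le C\tau^\nu$. Hence $|X-\bar X|$ never reaches $\eta$, the path $X$ stays in $\mathcal U$, and (\ref{growth}) follows.
\end{proof}

\subsection{Counting the Growing Units}

\begin{proof}[Proof of Proposition \ref{escape}]
Fix an admissible $r$, and suppose that a point belongs to both $\mathcal O(r,t^*)$ and $\mathcal O(r,t^{**})$, where $t^*<t^{**}$. Apply Lemma \ref{shadow} to this point, with $v$ equal to the averages of $r$ over a fine grid. The two instances of (\ref{growth}) at $t=t^*(1-\tau)$ give $t^{**}-t\le4^{1/m}(t^*-t)$, so $t^{**}-t^*\le C\tau$. The good times have measure at least $\frac12$, so we can choose $c/\tau$ of them whose sets are pairwise disjoint. By (\ref{volume}), the union $\mathcal O(r)$ of these sets has volume at least $c\tau^{2\nu}$.

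The rescaled initial values are $\ell^m\xi^i$. Choose $\ell_0$ with $\ell_0^m\varrho\ge2\lambda$. Each initial value then falls in $\mathcal O(r)$ with probability at least $c\tau^{2\nu}$. By Chernoff's bound, at least $cN\tau^{2\nu}\ge cN^{1-2\nu}$ of them do, except with probability $\exp(-cN\tau^{2\nu})$.

The primitives of admissible paths are $B$-Lipschitz functions on $[0,2]$ that vanish at $0$. Rounding their increments on a grid of mesh $c\delta_N$ shows that they have a $\delta_N$-net in the uniform norm with at most $\exp(C/\delta_N)$ elements. We may take the net to consist of primitives of admissible paths. By (\ref{nu}), $N\tau^{2\nu}\ge N^\nu/\delta_N$. So, with probability $1-o(1)$, the above count holds for all paths of the net at once.

On this event, let $v$ and $r$ satisfy (\ref{hyp}). After rescaling, $r$ is admissible, and some $\tilde r$ in the net satisfies $|\int_0^t(v-\tilde r)|\le2\delta_N$ for all $t$. By Lemma \ref{shadow}, each unit that starts in $\mathcal O(\tilde r)$ satisfies (\ref{growth}) for some $t^*$. Fix $n_0$ with $e^{mn_0}\ge8$, and let $s_i,t_i$ be the original times that correspond to $s=S-n_0$ and $s=S$. Then
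\[
|\theta^i(s_i)|\le\lambda u_S/4,\qquad|\theta^i(t_i)|\ge\lambda u_S/2,\qquad t_i-s_i\le CT\tau .
\]
Since $u_S\ge c\bar u$ and $T\tau\le C\bar u^{1-p}$, this proves (\ref{concl}).
\end{proof}

\section{Proof of Convergence}\label{S:convergence}

We first show that the residual becomes small, and then that it converges to zero.

\begin{lemma}\label{hit}
For all $B\ge1$ and $\zeta_1>0$ there is $\ell<\infty$ such that
\[
\PP\big[\,|r_0|\le B-1\ \text{ and }\ |r(t)|>\zeta_1\text{ for all }t\le\ell\eps^{1-p}\,\big]\to0 .
\]
\end{lemma}
\begin{proof}
We may enlarge $B$ so that it bounds all elements of $\cZ$. We derive a contradiction on the event in question, after discarding events of probability $o(1)$. In particular, we assume the conclusions of Lemma \ref{energy}. For each $N$ one of two cases occurs, separated by a large constant $K_0$.

\emph{Case 1: $N\eps^{p+1}>K_0$.} By (R1) and homogeneity, there are $w_1,\dots,w_M$ of norm less than $\varrho/2$ such that the $\Psi_0(w_j)$ form a basis of $\R^M$. Hence there is $\eta'\in(0,\varrho/2)$ such that, for small $\eps$ and all $r\in\R^M$,
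\[
\sum_j|r\cdot\Psi(\eps w_j')|^2\ge c\,\eps^{2p}|r|^2\qquad\text{whenever }|w_j'-w_j|\le2\eta' .
\]
With probability $1-o(1)$, each ball of radius $\eta'$ about $(0,w_j)$ contains at least $cN$ of the $\xi^i$. By (F2) and (\ref{driven}), these units move by at most $\eta'\eps$ up to a time $c\eps^{1-p}$. During this time,
\[
\norm{\nabla L}^2\ge\sum_i|r\cdot\Psi(W^i)|^2\ge cN\eps^{2p}\zeta_1^2 .
\]
So (\ref{E3}) gives $cK_0\zeta_1^2\le B^2$, which is false for large $K_0$. We fix such a $K_0$.

\emph{Case 2: $N\eps^{p+1}\le K_0$.} Choose $\zeta$ and $\ell_0$ so that Proposition \ref{escape} holds for each of the finitely many plateaus. Choose $\zeta_2<\min(\zeta_1,\zeta/4)$ such that the norms of different elements of $\cZ$ differ by more than $3\zeta_2$. Call a time $t$ \emph{slow} if $r(t)$ is within $\zeta_2$ of an element of $\cZ$. That element is unique and nonzero, and we call it the label of $t$. By (\ref{E1}), the norm of the label cannot increase. So the label changes fewer than $|\cZ|$ times.

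At all other times, Theorem \ref{plateaus}(a) gives $\norm{\theta_{\lfloor t/h\rfloor}}\norm{\nabla L(t)}>\delta$ for a constant $\delta>0$. Put $T_n=\ell_0A^n\eps^{1-p}$ for $0\le n\le J$, where $A=\max(3,16B/\zeta)$ and $J$ is chosen below. We take $\ell=2\ell_0A^J$. In the present case, $\norm{\theta_0}^2\le CN\eps^2\le CT_0$. Write $f=\norm{\nabla L}$. By (\ref{E3}), the Cauchy--Schwarz inequality and Hardy's inequality,
\begin{align*}
\int_{T_0}^{2T_J}\norm{\theta_{\lfloor t/h\rfloor}}\,f(t)\,\frac{dt}t
&\le(\norm{\theta_0}+1)\int_{T_0}^{2T_J}\frac{f(t)}t\,dt+\int_0^{2T_J}\Big(\frac1t\int_0^tf\Big)f(t)\,dt\\
&\le\frac{(\norm{\theta_0}+1)B}{\sqrt{T_0}}+2B^2\le C_1 ,
\end{align*}
where $C_1$ does not depend on $J$. Take $J>|\cZ|+AC_1/\delta$. Then there is an interval $[2T_{n-1},2T_n]$ in which all slow times have the same label $r^*$, and the other times have measure at most $1/A$ with respect to $dt/t$. Splitting $[0,2T_n]$ into $[0,2T_{n-1}]$, these other times and the slow times, we obtain
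\[
\int_0^{2T_n}|r-r^*|\le\frac{4BT_n}A+\frac{4BT_n}A+2\zeta_2T_n\le\zeta T_n .
\]
Together with (\ref{E2}), this is (\ref{hyp}) with $T=T_n$. There are finitely many pairs $(n,r^*)$, so we may assume that the statement of Proposition \ref{escape} holds for all of them.

For each unit in (\ref{concl}), the bound (\ref{E2}) and $\bar u\ge N^{-1/2}$ give $\int_{s_i}^{t_i}|\nabla_iL|\ge c\bar u$. By the Cauchy--Schwarz inequality, $\int_{s_i}^{t_i}|\nabla_iL|^2\ge c\bar u^{p+1}$. Summing over these units,
\[
B^2\ge\int_0^{2T_n}\norm{\nabla L}^2\ge cN^{1-2\nu}\bar u^{p+1}=cN^{\nu},
\]
which is false for large $N$.
\end{proof}

\begin{lemma}\label{local}
Let $\kappa$ be large enough, $1\le R\le N$ and $0<\zeta_1\le\delta_0$. If SGD is started at a point with $\norm\theta\le R/2$ and $|r|\le\zeta_1$, then with probability at least $1-9\zeta_1/\delta_0-o(1)$ it converges and its loss tends to zero geometrically. The term $o(1)$ is uniform in $R$ and in the starting point.
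\end{lemma}
\begin{proof}
Let $\chi$ be the first step at which $|r_k|>\delta_0$ or $\norm{\theta_k}>R$. For $k<\chi$, Theorem \ref{plateaus}(b) gives $\norm{\nabla L(\theta_k)}\ge\delta_0|r_k|/R$. For large $\kappa$ we have $2h^\beta P\le\delta_0^2/N^2$. So (\ref{taylor}) implies, for the conditional expectation $\E_k$ given the past,
\begin{equation}\label{PL}
\E_k|r_{k+1}|^2\le|r_k|^2-h\norm{\nabla L(\theta_k)}^2\le\big(1-h\delta_0^2/R^2\big)|r_k|^2 .
\end{equation}
By Jensen's inequality and the concavity of the square root,
\[
\E_k|r_{k+1}|\le|r_k|-\frac{\delta_0}{2R}\,h\norm{\nabla L(\theta_k)} .
\]
Thus $|r_{k\wedge\chi}|$ is a supermartingale, and it exceeds $\delta_0$ with probability at most $\zeta_1/\delta_0$. The total drift $\sum_{k<\chi}h\norm{\nabla L(\theta_k)}$ has mean at most $2R\zeta_1/\delta_0$, so it exceeds $R/4$ with probability at most $8\zeta_1/\delta_0$. By (\ref{taylor}) and (\ref{PL}), the martingale part of $\theta_{k\wedge\chi}$ has second moment at most
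\[
h^2P^2\,\E\sum_{k<\chi}|r_k|^2\le hP^2R^2\zeta_1^2/\delta_0^2=o(1).
\]
By Doob's inequality, it exceeds $R/4$ in norm with probability $o(1)$.

Outside these three events, $\chi=\infty$. The drift is then summable and the martingale converges, so $\theta_k$ converges. By (\ref{PL}), the process $(1-h\delta_0^2/R^2)^{-k}|r_k|^2\mathbf 1_{k<\chi}$ is a nonnegative supermartingale. It is therefore almost surely bounded, which gives the geometric decay.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
By Lemma \ref{generic} it suffices to treat regular datasets. Since $r_0$ is bounded in probability, Lemma \ref{hit} shows that $\eps^{p-1}\alpha^Nk_{\zeta_1}$ is bounded in probability for each $\zeta_1>0$. By (\ref{E3}), with probability tending to one, $k_{\zeta_1}$ is finite and $\norm{\theta_{k_{\zeta_1}}}\le N/2$. Apply Lemma \ref{local} with $R=N$ at the stopping time $k_{\zeta_1}$. The probability of convergence to zero loss then has lower limit at least $1-9\zeta_1/\delta_0$. Now let $\zeta_1\to0$.
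\end{proof}

\section{Proof of Corollaries \ref{cor:xavier} and \ref{cor:gamma}}\label{S:corollaries}

\begin{proof}[Proof of Corollary \ref{cor:xavier}]
Take $\eps=N^{-1/2}$. The inequality $\frac12<\frac{2p}{p^2-1}$ is equivalent to $p<2+\sqrt5$. So Theorem \ref{main} gives (i) and the bound on $k_\zeta$.

With probability tending to one, $\max_i|\theta_0^i|\le C\sqrt{\log N/N}$ and $\sum_i|\theta_0^i|^q\le CN^{1-q/2}$ for $q=p+1$ and $q=2p$. As long as $|\theta^i_k|\le2|\theta_0^i|$ for all $i$, (F2) gives the two bounds in (ii). It then also gives
\[
|\theta^i_{k+1}-\theta^i_k|\le C\alpha^N(\log N/N)^{(p-1)/2}\,|\theta_0^i| .
\]
By induction, $|\theta^i_k|\le2|\theta_0^i|$ for all $i$ whenever $\alpha^Nk\le c(N/\log N)^{(p-1)/2}$. This proves (ii).

For (iii), note that $(0,v)\in\cC$ for every $v$, so $\hat Y\ne0$ by (R3). Either $\max_i|\theta_\infty^i|>1$, or (F2) gives $|\hat Y|=|F(\theta_\infty)|\le CN\max_i|\theta^i_\infty|^{p+1}$.
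\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:gamma}]
Multiply all weights by $\eps_N=N^{-\gamma/(p+1)}$. By homogeneity, this removes the factor $N^{-\gamma}$ and turns SGD into (\ref{sgd}), with the learning rate multiplied by $\eps_N^2\le1$. Condition (\ref{range}) becomes $\frac12\le\gamma<\frac{2p}{p-1}$, so Theorem \ref{main} applies.
\end{proof}

\end{document}
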